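# Repeated Subdivision of Simplices by Cutting Planes: Lower Bounds for Every Selection Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nast's finite algorithm for concave minimization intersects a simplex with one violated halfspace at a time and triangulates each intersection optimally. In dimension $n$, a step yields at most $M=\binom{n}{\lfloor n/2\rfloor}$ simplices, so $m$ inequalities lead to a partition with at most $M^m$ members. We ask how much can be saved when the initial simplex is given and all cutting planes and triangulations are chosen in the best possible way. For $m<n$, we construct polytopes on which every choice yields at least $2^{-(m+1)^2}M^m$ simplices. On related polytopes every choice yields at least $2^{(m-1)(n-m)}$ simplices, although $(\mathrm en)^m$ suffice for a triangulation. For suitable concave quadratic objectives, these bounds hold for the exact algorithm with either of its lower bounding rules. If $k$ inequalities may be imposed at once and $48k\le m\le n/2$, the best choices yield $2^{\Theta(nm\log(k+1)/k)}$ simplices in the worst case.

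**Key words:** Concave minimization, branch and bound, triangulation, selection rules, lower bounds

## 1. Introduction

Consider the problem

$$\min f(x),\quad\text{subject to } x\in P:=\{x\in S: g_j(x)\le 0,\ 1\le j\le m\},\tag{P}$$

where $S\subset\mathbb R^n$ is an $n$-simplex, the $g_j$ are affine, $P$ has interior points, and $f$ is concave. On a simplex contained in $P$, the minimum of $f$ can be read off at the vertices. A branch and bound method therefore becomes finite if it subdivides along the constraint hyperplanes. This idea goes back to Ban (cf. [TaBa85] and [HoTu93], Chapter VII.3).

Nast [Na96] replaces a simplex $T$ in one step by a triangulation of $T\cap\{g_j\le0\}$. He proves that all these triangulations have the same cardinality, which is at most

$$M:=\binom{n}{\lfloor n/2\rfloor},$$

and that no simplicial partition is smaller. The resulting partition of $P$ has at most $M^m$ members. He leaves open whether his worst case bounds can be attained, and he reports that the observed performance depends strongly on the rule for selecting $j$.

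This suggests a further question, which seems not to have been considered. *Every single step is optimal. How good is the best sequence of such steps?* We allow complete knowledge of the problem, unlimited computation, and different choices in different simplices. Only the initial simplex is fixed.

For fixed $m$, the answer is that the best sequence improves on $M^m$ by at most a constant factor in the worst case. For $m=o(n)$, it still needs $2^{(1-o(1))nm}$ simplices. The cause need not be any complexity of $P$. Already for $m=2$, there is a polytope which can be triangulated with $n(n-1)$ simplices, but for which every sequence produces at least $2^{n-2}$. We also determine, up to a constant in the exponent, what is gained by imposing $k$ inequalities at once, provided $48k\le m\le n/2$.

The closest lower bounds known to us concern incremental convex hull algorithms. Avis, Bremner and Seidel [AvBrSe97] gave hard examples for various insertion orders, and Bremner [Br99] gave examples which are hard for all orders. There the intermediate polytopes have many faces. That effect cannot explain our bounds: for $m=n/2$, a polytope with $n+1+m$ facets has $2^{O(n)}$ faces, whereas we obtain $2^{n^2/4-O(n)}$ simplices. Our counting method builds on Postnikov's description of degree vectors in triangulations of a product of two simplices [Po09]. It is also related to the reduction trees by which Postnikov and Stanley, and Mészáros and Morales, compute volumes of flow polytopes (see [MeMo19]).

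Section 2 defines the subdivision process and proves a weighted count for one step. Section 3 contains the construction and the main result, Theorem 9. In Section 4 we include bounding and deletion, and we show that for large $m$ the selection rule does matter. Section 5 gives examples.

## 2. Repeated Subdivision of Simplices

As in [Na96], a *simplicial partition* of a polytope $K$ is a finite family of simplices of dimension $\dim K$, with disjoint relative interiors, whose union is $K$. It is a *triangulation* if it uses only vertices of $K$. The simplices need not meet face to face. We call $(S;g_1,\dots,g_m)$ as in (P) an *$(n,m)$-system*, and for a simplex $T$ we put

$$I_T:=\{j: g_j(x)>0\text{ for some }x\in T\}.$$

**DEFINITION 1.** Let $k\ge1$. A *$k$-tree* of a system is a rooted tree of $n$-simplices with root $S$, formed as follows.

- A node $T\subseteq P$ has no children and is called *final*.
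- At any other node $T$, a set $B(T)\subseteq I_T$ with $1\le|B(T)|\le k$ is selected. The children of $T$ are the members of some triangulation of $T\cap\{g_j\le0,\ j\in B(T)\}$. If this set has empty interior, $T$ has no children.

The *size* of the tree is its number of final nodes. We denote by $N_k(n,m)$ the maximum, over all $(n,m)$-systems, of the smallest size of a $k$-tree.

No index is selected twice on a path, and the final nodes form a simplicial partition of $P$. Nast's process corresponds to $k=1$, and Theorem 13 of [Na96] gives $N_1(n,m)\le M^m$.

We need two standard facts. Since our triangulations need not be face to face, proofs are included in Appendix A.

**LEMMA 2.** *An $n$-polytope, $n\ge1$, with at most $n+1+s$ facets has a triangulation with at most $(s+1)^{n-1}$ members.*

**LEMMA 3.** *Let $\mathcal D$ be a triangulation of $K$, and let $F$ be a nonempty face of $K$. Then $F$ has a triangulation whose members have the form $T\cap F$ with $T\in\mathcal D$. Each such member is a face of $T$.*

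The sections of simplices which occur below have the following homogeneous form. Let $U_1,\dots,U_b,Z$ be disjoint nonempty finite sets. Write $|U_i|=\delta_i+1$ and $E:=\sum_i\delta_i$. Given numbers $\alpha_{iv}>0$, let

$$C:=\Big\{(\xi,\eta)\ge0:\ \sum_{u\in U_i}\xi_u=\sum_{v\in Z}\alpha_{iv}\eta_v,\ \ 1\le i\le b\Big\}.\tag{1}$$

This cone has dimension $E+|Z|$. With $e_u,e_v$ denoting unit vectors, it is generated by

$$e_v+\sum_{i=1}^b\alpha_{iv}e_{u_i},\qquad v\in Z,\ u_i\in U_i.\tag{2}$$

We say that the generator (2) *belongs to $v$*.

Let $\mathcal D$ be a partition of $C$ into simplicial cones of full dimension, each spanned by generators (2). For $\sigma\in\mathcal D$, let $1+\nu_v(\sigma)$ be the number of generators of $\sigma$ belonging to $v$. Since $\sigma$ has full dimension, $\nu(\sigma)\ge0$ and $|\nu(\sigma)|=E$, where $|\cdot|$ denotes the sum of the entries of a vector.

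**LEMMA 4.** *Let $\nu\in\mathbb N_0^Z$ with $|\nu|=E$. The number of cones $\sigma\in\mathcal D$ with $\nu(\sigma)=\nu$ is*

*(i) exactly one, if $b=1$;*

*(ii) at least $(3\sqrt b)^{-E}\,E!/(\delta_1!\cdots\delta_b!)$, if $\alpha_{iv}\le2\alpha_{iv'}$ for all $i,v,v'$.*

For face to face triangulations, part (i) is a case of Theorem 12.9 in [Po09]. Part (ii) combines it with the determinant estimate familiar from triangulations of the cube.

*Proof.* In case (i), we rescale the $\eta_v$ so that all $\alpha_{1v}=1$. In case (ii), we rescale $\xi$ on each $U_i$ so that $1\le\alpha_{iv}\le2$. Deleting one coordinate from each $U_i$ identifies the span of $C$ with $\mathbb R^{E+|Z|}$. Let $\Delta(\sigma)$ be the absolute determinant of the generators of $\sigma$ in these coordinates.

For each $v$, choose one generator of $\sigma$ belonging to $v$, and subtract it from the others belonging to $v$. Expansion along the $\eta$-rows shows that $\Delta(\sigma)$ is the absolute determinant of an $E\times E$ matrix. Its columns arise from vectors $\sum_i\alpha_{iv}(e_{u_i}-e_{u_i'})$ by deleting coordinates. In case (i), it is a nonsingular submatrix of the incidence matrix of a directed graph, so $\Delta(\sigma)=1$. In case (ii), its columns have length at most $\sqrt{8b}$, and Hadamard's inequality gives $\Delta(\sigma)\le(3\sqrt b)^E$.

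Now integrate $\exp(-\sum_v\theta_v\eta_v)$ over $C$, where all $\theta_v>0$. We do this once cone by cone and once by integrating out $\xi$ first. This gives

$$\sum_{\sigma\in\mathcal D}\Delta(\sigma)\prod_v\theta_v^{-1-\nu_v(\sigma)}=\int_{\eta\ge0}R(\eta)\exp\Big(-\sum_v\theta_v\eta_v\Big)d\eta,$$

where $R(\eta):=\prod_i\big(\sum_v\alpha_{iv}\eta_v\big)^{\delta_i}/\delta_i!$. Both sides are polynomials in the $\theta_v^{-1}$. Comparing coefficients, we find that $\sum_{\nu(\sigma)=\nu}\Delta(\sigma)$ equals $\prod_v\nu_v!$ times the coefficient of $\eta^\nu$ in $R$. This quantity is $E!/\prod_i\delta_i!$ if all $\alpha_{iv}=1$, and it is nondecreasing in each $\alpha_{iv}$. Both assertions follow. □

For a vector $d$ of nonnegative integers and a positive vector $c$ of the same length, define the weight

$$W(d;c):=|d|!\,\prod_l\frac{c_l^{d_l}}{d_l!}.$$

This is the normalized volume of a product of standard simplices of dimensions $d_l$, dilated by the factors $c_l$ (cf. [MeMo19], Lemma 3.9).

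**PROPOSITION 5.** *Let $Z$ be divided into classes $Z_l$ with $|Z_l|=d_l+1$. Let $1+d_l(\sigma)$ be the number of generators of $\sigma$ belonging to members of $Z_l$. Let $c_l>0$ and $\gamma:=\sum_lc_l$. Then*

$$\sum_{\sigma\in\mathcal D}W(d(\sigma);c)\ \ge\ W\big((\delta_1,\dots,\delta_b,d);\,(\gamma/\kappa,\dots,\gamma/\kappa,c)\big),\tag{3}$$

*where $\kappa=1$ in case (i) of Lemma 4 and $\kappa=3\sqrt b$ in case (ii). In case (i), equality holds.*

*Proof.* Let $y\ge0$ be an integer vector with $|y|=E$. There are $\prod_l\binom{d_l+y_l}{y_l}$ vectors $\nu$ whose entries in $Z_l$ sum to $y_l$ for every $l$. The corresponding cones satisfy $d(\sigma)=d+y$. By Lemma 4, the left side of (3) is at least

$$\frac{\kappa^{-E}E!}{\prod_i\delta_i!}\,(|d|+E)!\,\prod_l\frac{c_l^{d_l}}{d_l!}\ \sum_{|y|=E}\ \prod_l\frac{c_l^{y_l}}{y_l!},$$

with equality in case (i). The last sum is $\gamma^E/E!$. □

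## 3. Trees of Minimal Size

We shall construct hyperplanes with the following property: after any subset of them has been imposed as equations, all the remaining ones divide the relevant vertices in the same way. The selection rule then has no influence on our count.

Let $1\le m<n$. Fix distinct numbers $t_1,\dots,t_m\ge0$ with sum at most $1/4$, for example $t_j=j/(2m(m+1))$. Put

$$p_0(t):=-1,\qquad p_l(t):=1+t+\dots+t^{l-1}-t^l\quad(l\ge1).$$

Let $d=(d_0,\dots,d_m)\in\mathbb N_0^{m+1}$ with $|d|=n-m$. Divide the vertices of $S$ into classes $0,\dots,m$, where class $l$ has $d_l+1$ members. Let $\pi_l(x)$ be the sum of the barycentric coordinates of $x$ over class $l$. The system $\Sigma(d)$ is defined by

$$\varphi_x:=\sum_{l=0}^m\pi_l(x)\,p_l,\qquad g_j(x):=\varphi_x(t_j)\quad(1\le j\le m).\tag{4}$$

The polynomial $\varphi_x$ depends affinely on $x$. All $g_j$ equal $-1$ at the vertices of class $0$, so $P$ has interior points.

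Let $I\subseteq\{1,\dots,m\}$ and $|I|\le l\le m$. We denote by $q_l^I$ the unique polynomial which vanishes at all $t_i$, $i\in I$, and differs from $p_l$ by a polynomial of degree less than $|I|$. It has degree $l$, and $q_l^\emptyset=p_l$.

**LEMMA 6.** *Let $|I|=a<m$.*

*(i) For $j\notin I$ and $a<l\le m$, the numbers $q_a^I(t_j)$ and $q_l^I(t_j)$ are nonzero and have opposite signs.*

*(ii) Let $J\supset I$ with $|J|=a+b$, $b\ge1$. Then*

$$q_l^J=q_l^I+\sum_{i=a}^{a+b-1}\alpha_{il}\,q_i^I\qquad(a+b\le l\le m),\tag{5}$$

*where $0<\alpha_{il}\le2\alpha_{il'}$ for all $i,l,l'$.*

*Proof.* Let $\beta_l$ be the divided difference of $p_l$ at the $a+1$ nodes $t_i$, $i\in I\cup\{j\}$. The remainder formula for polynomial interpolation gives

$$q_l^I(t_j)=\beta_l\prod_{i\in I}(t_j-t_i).$$

The divided difference of $t^{a+s}$ at these nodes is the complete symmetric polynomial $h_s$ of the nodes, and that of lower powers is zero. We have $h_0=1$ and $0\le h_s\le4^{-s}$. Hence $\beta_a=-1$, while for $l>a$

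$$\beta_l=h_0+\dots+h_{l-a-1}-h_{l-a}\in[3/4,\,4/3].$$

This proves (i). By uniqueness, it also shows that $q_l^{I\cup\{j\}}=q_l^I+\beta_lq_a^I$ for $l>a$.

For (ii), take a chain $I=I_a\subset\dots\subset I_{a+b}=J$ with $|I_s|=s$. Repeated use of the last identity yields

$$q_l^J=q_l^I+\sum_{s=a}^{a+b-1}\beta_{sl}\,q_s^{I_s},\qquad q_s^{I_s}=\sum_{i=a}^{s}\rho_{si}\,q_i^I.$$

Here $\beta_{sl}\in[3/4,4/3]$, the $\rho_{si}\ge0$ do not depend on $l$, and $\rho_{ss}=1$. Thus $\alpha_{il}=\sum_{s\ge i}\beta_{sl}\rho_{si}$ is positive and at most $\frac{16}{9}\alpha_{il'}$. □

**DEFINITION 7.** Let $|I|=a\le m$. A simplex $F\subseteq S$ of dimension $n-a$ is an *$I$-simplex* if, for each vertex $w$, the polynomial $\varphi_w$ is a positive multiple of one of $q_a^I,\dots,q_m^I$, and each of these polynomials occurs. The degree of $\varphi_w$ is the *type* of $w$. We let $1+d_l(F)$ be the number of vertices of type $l$.

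A node $T$ of a $k$-tree of $\Sigma(d)$ is *marked* if it has a face which is an $I$-simplex, where $I$ is the set of all indices selected at the proper ancestors of $T$.

The root is marked, since $S$ is an $\emptyset$-simplex with $d(S)=d$.

**PROPOSITION 8.** *Let $\kappa=3\sqrt k$, or let $\kappa=k=1$. Suppose that $c_0,\dots,c_m>0$ satisfy*

$$c_m=1,\qquad \kappa\,c_i\le\sum_{l=\min\{i+k,m\}}^{m}c_l\quad(0\le i<m).\tag{6}$$

*Then, in every $k$-tree of $\Sigma(d)$, at least $W(d;c)$ final nodes are reached from the root by paths of marked nodes.*

*Proof.* Let $T$ be marked, with $I$-simplex $F$ and $|I|=a$. We show by downward induction on $a$ that at least $W(d(F);(c_a,\dots,c_m))$ final nodes are reached from $T$ by such paths. If $a=m$, then $T$ is final and the weight is $1$.

Let $a<m$. By Lemma 6 (i), $T$ is not final. The set $B:=B(T)$ is disjoint from $I$. Put $J:=I\cup B$ and $b:=|B|$, and let

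$$K:=T\cap\{g_j\le0,\ j\in B\},\qquad F':=F\cap\{g_j=0,\ j\in B\}.$$

Extend the map $(x,1)\mapsto\varphi_x$ linearly to $\mathbb R^{n+1}$. Represent each vertex $w$ of $F$ of type $l$ by the positive multiple of $(w,1)$ which is mapped to $q_l^I$. With respect to these vectors, the cone over $F$ is a nonnegative orthant. Write $\xi_u$ for the coordinates of the vertices of types $i=a,\dots,a+b-1$, and $\eta_v$ for those of types $l\ge a+b$. Let $X_i$ and $Y_l$ be the sums of the coordinates of the respective types. By (5), the polynomial of $(\xi,\eta)$ is

$$\sum_iX_iq_i^I+\sum_lY_lq_l^I=\sum_lY_lq_l^J+\sum_i\Big(X_i-\sum_l\alpha_{il}Y_l\Big)q_i^I .$$

The first sum on the right vanishes at all $t_j$, $j\in J$. The second has degree less than $|J|$ and vanishes at all $t_j$, $j\in I$. Moreover, the $q_i^I$ are linearly independent. Consequently, the $b$ values at the $t_j$, $j\in B$, are an invertible linear function of the $b$ numbers $X_i-\sum_l\alpha_{il}Y_l$.

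It follows that the cone over $F'$ has the form (1). This cone contains a point with all coordinates positive. Perturbing the $X_i$ there, we obtain a point of $F$ at which $g_j<0$ for all $j\in B$. So $K$ has interior points, and the children of $T$ triangulate $K$.

The set $F'$ is a face of $K$, being the intersection of the faces $F\cap K$ and $K\cap\{g_j=0\}$, $j\in B$. By Lemma 3, it has a triangulation whose members $\sigma$ are faces of distinct children of $T$. The vertices of $F'$ correspond to generators (2). By (5), a generator belonging to a vertex of type $l$ has the polynomial $q_l^J$. Hence each $\sigma$ is a $J$-simplex, and the corresponding children are marked.

By induction, at least $\sum_\sigma W(d(\sigma);(c_{a+b},\dots,c_m))$ final nodes are reached. We apply Proposition 5 with $\gamma=\sum_{l\ge a+b}c_l$, using case (i) if $b=1$ and case (ii) otherwise. For $a\le i<a+b$ we have $a+b\le\min\{i+k,m\}$, so (6) gives $\gamma/\kappa\ge c_i$. Since $b\le k$ and $W$ is nondecreasing in its second argument, the claim follows. □

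We can now answer the question of the introduction.

**THEOREM 9.** *Let $1\le m<n$.*

*(i) We have*

$$2^{-(m+1)^2}M^m\ \le\ N_1(n,m)\ \le\ M^m .$$

*In particular, $N_1(n,m)=2^{(1-o(1))nm}$ if $m=o(n)$.*

*(ii) Every $1$-tree of $\Sigma(n-m,0,\dots,0)$ has size at least $2^{(m-1)(n-m)}$. The polytope of this system has a triangulation with at most $m^{m-1}\binom nm\le(\mathrm en)^m$ members.*

*(iii) For $1\le k\le m$,*

$$(k+1)^{\left(\frac m{8k}-3\right)(n-m)}\ \le\ N_k(n,m)\ \le\ (k+1)^{n\lceil m/k\rceil},$$

*and the lower bound holds for the system in (ii). In particular, $\log N_k(n,m)=\Theta(nm\log(k+1)/k)$ for $48k\le m\le n/2$.*

*Proof.* For $\kappa=k=1$, condition (6) holds with

$$c=(2^{m-1},2^{m-2},\dots,2,1,1).\tag{7}$$

**(i)** Put $D:=n-m$. The entries of (7) sum to $2^m$, so $2^{-mD}W(d;c)$ is a multinomial probability distribution on the vectors $d$ with $|d|=D$. The variances of $d_0,\dots,d_{m-1}$ sum to at most $D$. By Markov's inequality, with probability at least $1/2$ all these entries lie within $\sqrt{2D}$ of their means. At most $(2\sqrt{2D}+1)^m\le(4\sqrt n)^m$ vectors $d$ have this property. Therefore some $d$ satisfies

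$$W(d;c)\ge\frac{2^{m(n-m)}}{2\,(4\sqrt n)^m}=2^{-(m+1)^2}\Big(\frac{2^n}{\sqrt n}\Big)^m\ge2^{-(m+1)^2}M^m.$$

Proposition 8 gives the lower bound. The upper bound was noted in Section 2.

**(ii)** Here $W(d;c)=c_0^{\,n-m}$, which gives the lower bound.

Since $p_l(t_j)>0$ for $l\ge1$, we have $\pi_0>0$ on $P$. Dividing the barycentric coordinates by $\pi_0$ maps $P$ projectively onto the product of an $(n-m)$-simplex with

$$Q:=\Big\{y\in\mathbb R^m_+:\ \sum_{l=1}^mp_l(t_j)\,y_l\le1,\ \ 1\le j\le m\Big\}.$$

The $m$-polytope $Q$ has at most $2m$ facets. By Lemma 2 it can be triangulated with at most $m^{m-1}$ simplices. The product of each of them with the $(n-m)$-simplex has the staircase triangulation with $\binom nm$ members. The resulting triangulation transfers to $P$ by Lemma 10 of [Na96].

**(iii)** For the upper bound, select $\min\{k,|I_T|\}$ indices at each node and triangulate by Lemma 2. This tree has depth at most $\lceil m/k\rceil$.

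For the lower bound, let $\kappa=3\sqrt k$, define $c$ by equality in (6), and put $\Gamma_s:=\sum_{l\ge s}c_l\ge1$. If $s+2k\le m$, each of $c_s,\dots,c_{s+k-1}$ is at least $\Gamma_{s+2k}/\kappa$. Hence

$$\Gamma_s\ge\big(1+\sqrt k/3\big)\,\Gamma_{s+2k}\ge(k+1)^{1/4}\,\Gamma_{s+2k}.$$

The last step uses $(1+x/3)^4\ge1+x^2$ for $x\ge0$, which follows on expanding from $\frac43x+\frac4{27}x^3\ge\frac89x^2$. Since $\kappa\le(k+1)^2$, we obtain

$$c_0=\Gamma_k/\kappa\ \ge\ (k+1)^{\frac14\left\lfloor\frac{m-k}{2k}\right\rfloor-2}\ \ge\ (k+1)^{\frac m{8k}-3}.$$

Proposition 8 with $d=(n-m,0,\dots,0)$ completes the proof. □

## 4. Application to Concave Minimization

### 4.1. Bounding and Deletion

Algorithm 2 of [Na96] builds a part of a $1$-tree. It assigns to each simplex $T$ one of two lower bounds:

- $\mu_1(T)$, the least value of $f$ at a vertex of $T$;
- $\mu_2(T)\ge\mu_1(T)$, the minimum over $T\cap P$ of the affine function which agrees with $f$ at the vertices of $T$.

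A simplex is deleted when its lower bound reaches the best feasible value found so far. The algorithm stops when no simplex with a smaller bound is left. Thus every generated simplex with $\mu_2(T)<f^\star:=\min f(P)$ must be subdivided.

Assume $d_0\ge1$, and realize $\Sigma(d)$ on the simplex

$$S=\{x\in\mathbb R^n_+:\ x_1+\dots+x_n\le1\},$$

with $0$ and $e_n$ in class $0$. Then $0$ is a nondegenerate vertex of $P$, and $e_n\in P$. So $S$ is the initial simplex proposed in [Na96], both by formula (21) and by formula (20) applied at the origin.

**THEOREM 10.** *Let $1\le m<n$ and $d_0\ge1$, and let $c$ be given by (7). There is a concave quadratic function $f$ with the following property. Algorithm 2 of [Na96], applied to $f$ and $\Sigma(d)$, started from $S$ and run to exact optimality, generates at least $W(d;c)$ simplices. This holds for both $\mu_1$ and $\mu_2$, and for every choice of cutting planes and triangulations.*

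*In particular, the lower bounds in Theorem 9 (i) and (ii) hold for the number of simplices generated by this algorithm.*

*Proof.* Let $G:=\{x\in S:g_1(x)=\dots=g_m(x)=0\}$. By (5) with $J=\{1,\dots,m\}$, every $I$-simplex meets $G$. For $x\in G$, the polynomial $\varphi_x$ is a multiple of $\prod_j(t-t_j)$. The $p_l$ are linearly independent and $\sum_l\pi_l(x)=1$, so $\pi=(\pi_0,\dots,\pi_m)$ has a constant value $z$ on $G$. Put

$$s(x):=-\sum_jg_j(x),\qquad f(x):=-\|\pi(x)\|^2+L\,s(x),$$

where $L$ is so large that $Ls(v)\ge1$ at every vertex $v$ of $P$ outside $G$. At these vertices $f\ge0$, while $f=-\|z\|^2$ on $G$. Hence $f^\star=-\|z\|^2$.

Complete the tree built by the algorithm to a $1$-tree in any way. Let $T$ be a marked node with $I$-simplex $F$, where $|I|<m$. Choose $x\in F\cap G$, and write it as a convex combination $\sum_w\lambda_ww$ of the vertices of $F$. Since $s(x)=0$ and $\pi(x)=z$,

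$$\mu_2(T)\le\sum_w\lambda_wf(w)=-\|z\|^2-\sum_w\lambda_w\|\pi(w)-z\|^2.$$

By Lemma 6 (i), $g_j(w)\ne0$ for $j\notin I$, so $\pi(w)\ne z$ for every $w$. Therefore $\mu_2(T)<f^\star$, and $T$ is subdivided if it is generated. By induction along the paths, the algorithm generates all nodes counted in Proposition 8.

Finally, $c_0$ is a largest entry of (7). Exchanging $d_0$ with a largest entry of $d$ does not decrease $W(d;c)$. So the vector in the proof of Theorem 9 (i) can be chosen with $d_0\ge1$. □

### 4.2. Many Cutting Planes

For fixed $n$ and growing $m$, the selection rule decides between exponential and polynomial size. We first consider inequalities which are used in a prescribed order, as when they are generated by outer approximation. In this case the base $M$ is correct up to a factor $O(\sqrt n)$, for arbitrarily large $m$.

**THEOREM 11.** *Let $m\ge1$ and $2\le r\le n$, and let $\lambda_r$ be the root of $p_r$ in $(1,2)$. There is an $(n,m)$-system for which every $1$-tree that always selects the smallest index in $I_T$ has size at least*

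$$\lambda_r^{(n+1-r)(m-1)}.$$

*Here $\lambda_2=(1+\sqrt5)/2$. For $n\ge3$ and $r=\lceil\log_2n\rceil$, the bound is at least $\big(2^n/(\mathrm en)\big)^{m-1}$.*

*Proof.* Subscripts of $y$, $d$ and $c$ are read modulo $r$. Let $\pi$ be an affine map from $S$ onto an $(r-1)$-simplex with vertices $y_1^0,\dots,y_r^0$. Let it send $n+2-r$ vertices of $S$ to $y_1^0$ and one vertex to each other $y_l^0$. For $s=1,\dots,m$, put

$$y_s^s:=y_s^{s-1},\qquad y_l^s:=\tfrac12\big(y_s^{s-1}+y_l^{s-1}\big)\quad(l\not\equiv s).$$

Let $g_s$ be the composition of $\pi$ with the affine function which is $-1$ at $y_s^{s-1}$ and $+1$ at the other points $y_l^{s-1}$.

We show by induction that $\pi$ maps the vertex set of each node $T$ of depth $s$ onto $\{y_1^s,\dots,y_r^s\}$. Let $1+d_l(T)$ be the number of vertices over $y_l^s$. At a node $T$ of depth $s-1$, the index $s$ is selected. Write $\xi$ for the homogeneous barycentric coordinates of the vertices over $y_s^{s-1}$, and $\eta$ for the others. The cone over $T\cap\{g_s\le0\}$ is given by $\sum\xi_u\ge\sum\eta_v$. After adding a slack coordinate to $\eta$, it has the form (1) with $b=1$.

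The generators belonging to the slack coordinate lie over $y_s^s$. Those belonging to a vertex over $y_l^{s-1}$ lie over $y_l^s$. This completes the induction. Treating the slack coordinate as a class of its own, we obtain from Proposition 5 that

$$\sum_{T'\text{ child of }T}W(d(T');c^s)=W(d(T);c^{s-1}),\tag{8}$$

where $c^{s-1}$ arises from $c^s$ by replacing entry $s$ with the sum of all entries.

With $\lambda:=\lambda_r$, this recursion is solved by $c^s_{s-i}:=\lambda^{m-s+i-r}$ for $0\le i<r$. The entries of $c^m$ sum to $1$, so every node of depth $m$ has weight at most $1$. These nodes are final. The root has weight $(c_1^0)^{n+1-r}=\lambda^{(m-1)(n+1-r)}$, and the bound follows from (8).

For the last assertion, note that $(t-1)p_r(t)=t^r(2-t)-1$. At $t=2(1-2^{-r})$, the right side is $2(1-2^{-r})^r-1\ge0$, while $p_r(2)=-1$. Thus $\lambda_r\ge2(1-2^{-r})$. If $n\le2^r<2n$, this gives

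$$\lambda_r^{\,n+1-r}\ge\frac{2^n}{n}\Big(1-\frac1n\Big)^{n-1}\ge\frac{2^n}{\mathrm en}.\qquad\square$$

The constants $\lambda_r$ are familiar growth rates for nested simplices of this kind (see, e.g., [DL08]).

In the opposite direction, the standard sampling argument of computational geometry (cf. [Cl87]) applies. We use the $\varepsilon$-net theorem [HaWe87] in the following form. Let a family of subsets of a finite set $A$ have VC-dimension at most $v\ge1$, and let $0<\varepsilon\le1/2$. Then some subset of $A$ with $O((v/\varepsilon)\log(v/\varepsilon))$ elements meets every member of the family which has more than $\varepsilon|A|$ elements.

**PROPOSITION 12.** *Every $(n,m)$-system has a $1$-tree of depth $O(n^2\log(2n)\log(2m))$. Hence $N_1(n,m)\le(2m)^{O(n^3\log(2n))}$.*

*Proof.* Let $T$ be a node with $A:=I_T\ne\emptyset$. The sets $\{j\in A:g_j(x)>0\}$, $x\in\mathbb R^n$, form a family of VC-dimension at most $n+1$, because any $n+2$ affine functions are linearly dependent. Take an $\varepsilon$-net $R$ with $\varepsilon=1/(2n+2)$, so that $|R|=O(n^2\log(2n))$.

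In $T$ and its descendants, select indices from $R$ until none of them is violated. This takes at most $|R|$ levels. Each vertex of a resulting simplex $T'$ violates at most $\varepsilon|A|$ inequalities, so $|I_{T'}|\le|A|/2$. After $\lfloor\log_2m\rfloor+1$ such rounds, all remaining simplices are final. The size bound follows from $M\le2^n$. □

**REMARKS:**

(a) Only finitely many simplices can occur in the $1$-trees of a given system, and the inequalities $\mu_2(T)<f^\star$ are strict. Theorem 10 therefore remains true under small perturbations of $f$. In particular, $f$ can be taken strictly concave with a unique minimizer.

(b) The lower bounds concern the given initial simplex, and they assume that the selected inequalities are imposed completely before others are used. They do not cover a free choice of the initial simplex, the merging of simplices, or arbitrary alternation of single bisections for different hyperplanes. Theorem 10 says nothing about termination with a fixed positive tolerance.

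(c) By Theorem 9 (ii), $\log N_1(n,m)=\Theta(nm)$ for $2\le m\le n/2$. By Proposition 12, $\log N_1(n,m)=o(nm)$ if $m/(n\log n)^2\to\infty$. We have not determined where between these ranges the behavior changes.

## 5. Examples

**EXAMPLE 13.** In the system of Theorem 9 (ii), let $e_l$ be the vertex of class $l$ for $1\le l\le m$. Then $P$ consists of the points $x\ge0$ with $\sum_ix_i\le1$ and

$$\sum_{l=1}^m\big(1+t_j+\dots+t_j^{\,l-1}\big)\,x_l\le\frac1{2-t_j},\qquad1\le j\le m.$$

For $m=2$ and $(t_1,t_2)=(0,\frac14)$, the two inequalities are

$$2x_1+2x_2\le1,\qquad28x_1+35x_2\le16.$$

This polytope has a triangulation with $n(n-1)$ members, while every $1$-tree has size at least $2^{n-2}$. Table I evaluates the two bounds of Theorem 9 (ii) for some values of $n$ and $m$.

*Table I. Bounds for the system $\Sigma(n-m,0,\dots,0)$*

| $n$ | $m$ | Smallest triangulation: at most | Every $1$-tree: at least |
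|---|---|---|---|
| 10 | 3 | 1 080 | 16 384 |
| 20 | 2 | 380 | 262 144 |
| 20 | 3 | 10 260 | $2^{34}>10^{10}$ |
| 20 | 5 | 9 690 000 | $2^{60}>10^{18}$ |
| 30 | 5 | 89 066 250 | $2^{100}>10^{30}$ |

**EXAMPLE 14.** For $n=r=2$, the system of Theorem 11 cuts a triangle by parallel lines, alternately from the two sides. With $c^m=(1,1)$, every final triangle has weight $1$. By (8), the size for $m=1,2,3,4,\dots$ is then exactly $2,3,5,8,\dots$, the Fibonacci sequence, whichever diagonals are drawn. Selecting the last two inequalities first gives at most four triangles.

## Appendix

## A. Proofs

### A.1. Proof of Lemma 2

The case $n=1$ is clear. For $n>1$, fix a vertex $v$. It lies in at least $n$ facets, so at most $s+1$ facets miss it. Each of these is an $(n-1)$-polytope with at most $n+s$ facets. By induction, each has a triangulation with at most $(s+1)^{n-2}$ members. The pyramids with apex $v$ over all these simplices triangulate the polytope. □

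### A.2. Proof of Lemma 3

Since $T\subseteq K$, the set $T\cap F$ is a face of $T$, and its vertices are vertices of $F$.

Suppose first that $F$ is a facet. The sets $T\cap F$ cover $F$. Those of dimension $\dim F$ cover a dense subset of $F$ and, being closed and finite in number, all of $F$. If two of them had a common relative interior point, the two simplices $T$ would contain a common half-ball around that point in the affine hull of $K$. This is impossible, so these sets triangulate $F$.

For a general face, apply this argument along a chain of faces from $K$ to $F$, each a facet of the preceding one. □
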